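# On the Number of Excursions in Analytic Optimal Control Problems with Sojourn Time Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sojourn constraint bounds the total time that a trajectory may spend outside a region. It is a nonregular mixed constraint, and it puts no limit on the number of exits. We prove that local minimizers nevertheless leave each region only finitely many times. The setting is a control affine system with an energy cost, unconstrained controls and real analytic data. The regions have disjoint boundaries, each of a well defined but arbitrary order, and the endpoint conditions are of a kind that ensures normality. Nothing is assumed about how the trajectory meets the boundaries, and it may touch them infinitely often. The conclusion fails for \(C^\infty\) data, and it fails for analytic boundaries that intersect.

## I. INTRODUCTION

A pure state constraint requires \(h(x(t))\le 0\) at every instant. Many missions need this only for part of the time, which leads to the *sojourn constraint*

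\[
\operatorname{meas}\{t\in[0,1]:h(x(t))>0\}\le\theta. \tag{1}
\]

Becerril and de Pinho [6] use such constraints to motivate their study of nonregular mixed constraints. In their example, an underwater vehicle must reach a target with minimum energy, staying long enough in a communication zone and not too long in a dangerous one. They express each requirement by means of a clock, an extra control and a mixed constraint, and they note that the resulting problem lies outside their theory.

Call each connected component of the set in (1) an *excursion*. The budget \(\theta\) may be divided among infinitely many excursions. We ask whether an optimal vehicle ever does this.

Multiplier rules for nonregular mixed constraints [5], [6], [10] do not address the question. The closest literature concerns the time of crisis [11], where the left side of (1) is a cost and the controls range over a compact set. Bayen and Pfeiffer [4] assume that there are finitely many crossings, all transverse. Bayen, Boumaza and Rapaport [3] replace transversality by a boundedness hypothesis on a regularizing sequence. For pure state constraints, the second order theory of [7] also assumes finitely many junctions. Finiteness is a theorem for Euclidean geodesics around an analytic obstacle [1]. However, Robbins [16] showed that a linear quadratic problem with a third order constraint can have infinitely many touch points. Analyticity therefore does not make the set of contact times simple.

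We prove that, under hypotheses (H1)–(H3) below, every local minimizer has finitely many excursions, whatever the order of the constraints. Chattering of Robbins' type can touch a boundary infinitely often, but it cannot cross it infinitely often. To our knowledge this is the first such result for sojourn constraints.

The proof assigns to (1) a multiplier \(\nu\ge0\), the price of time. If \(\nu>0\), each crossing makes the Hamiltonian jump by \(\nu\), which limits the number of crossings. The difficult case is \(\nu=0\), and it occurs even when the budget is positive and binding. There we must study a function \(h(x(t))\) of unknown sign, driven by a measure of unknown support. We use a dilation identity in the spirit of Pohozaev [15], followed by a zero count of the kind used for monosplines [13].

Section II states the problem and Section III gives three examples. Section IV proves a theorem on sign changes, which Section V combines with necessary conditions to obtain the main result, Theorem 5.4. Section VI lists open questions.

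Functions of bounded variation are taken right continuous. The letters \(c\) and \(C\) denote positive constants that may change from line to line.

## II. SOJOURN CONSTRAINTS AND HYPOTHESES

Write \(F(x,u)=f(x)+G(x)u\), with \(x\in\mathbb R^n\) and \(u\in\mathbb R^l\). We consider

\[
(S)\quad\begin{cases}
\text{Minimize } J(u)=\int_0^1\big(\tfrac12|u|^2+L(x)\big)\,dt\\
\text{over } u\in L^2 \text{ such that}\\
\dot x=F(x,u)\ \text{a.e.},\quad x(0)=x_0,\quad x(1)\in\mathcal T,\\
\operatorname{meas}\{t:h_i(x(t))>0\}\le\theta_i,\quad i=1,\dots,r.
\end{cases}
\]

Local minimizers are understood in the \(L^2\) norm of the control. The vehicle of [6] corresponds to \(L=0\) and \(r=2\). Put \(\Sigma_i=\{h_i=0\}\). For a function \(h\), put \(h^{[0]}=h\) and \(h^{[j+1]}=\langle\nabla h^{[j]},f\rangle\). We assume the following.

- **(H1)** The functions \(f,G,L,h_i\) are real analytic. The sets \(\Sigma_i\) are pairwise disjoint and do not contain \(x_0\).
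- **(H2)** Each \(h_i\) has an order \(k_i\ge1\). That is, \(G^T\nabla h_i^{[j]}\equiv0\) for \(j\le k_i-2\), while \(b_i:=G^T\nabla h_i^{[k_i-1]}\) does not vanish on \(\Sigma_i\).
- **(H3)** Either (a) \(\mathcal T=\mathbb R^n\), or (b) \(\mathcal T\) meets no \(\Sigma_i\) and the system has no singular arcs. The latter means that, along any trajectory and on any interval, \(\dot p=-F_x^Tp\) and \(G^Tp=0\) imply \(p=0\).

Controllable linear systems have no singular arcs. Neither do fully actuated vehicles \(\ddot q=a(q,\dot q)+B(q)u\), with \(B(q)\) onto. For these vehicles, a position constraint whose gradient does not vanish on the boundary has order two. In case (a), time dependent data are covered by making time a state.

The reformulation of [6] does not detect the price of time. It replaces (1) by

\[
\beta(t)h(x(t))\le0,\qquad 0\le\beta(t)\le1,\qquad \int_0^1\beta\,dt\ge1-\theta .
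\]

Suppose that stationarity in \(\beta\) holds a.e., with a nonnegative integrable multiplier \(z\) for the first constraint and a multiplier \(\nu\) for the last. On an excursion \(\beta=0\), so stationarity gives \(z\ge\nu/h(x)\). If the trajectory is Lipschitz and the excursion ends on the boundary, then \(1/h(x)\) is not integrable. Hence \(\nu=0\). A related nonintegrability mechanism is studied in [5]. We shall obtain the price by a change of time instead.

## III. EXAMPLES WITH INFINITELY MANY CONTACTS

We call a budget *binding* if every larger budget gives a strictly smaller infimum.

**Example 3.1 (infinitely many touches at zero price).** Take \(\dddot\xi=u\), \(h=\xi\), \(L=-\xi\) and a free endpoint. For \(\theta=0\) and a suitable initial state, the minimizer \(\xi_R\le0\) has infinitely many isolated zeros [16]. They converge to a time after which \(\xi_R\equiv0\). Moreover, \(\xi_R^{(6)}=\mu_R-1\) for a finite measure \(\mu_R\ge0\) carried by the zeros.

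We adapt this to a positive budget. Let \(t_1\) be an isolated zero. Then \(\ddot\xi_R(t_1)<0\), since a minimizer that reaches the origin stays there. For large \(A\), the function

\[
\bar\xi=\xi_R+A(t_1-t)_+^5
\]

has a simple zero \(t_2<t_1\) and is negative on \((t_2,t_1)\). Pose the problem on \([t_2-\theta,1]\), with a small budget \(\theta>0\) and the initial state of \(\bar\xi\). We still have \(\bar\xi^{(6)}=\mu-1\), where \(\mu\ge0\) is carried by the zeros in \([t_1,1]\). For an admissible \(u\), put \(D=\|u-\bar u\|_2\). Integration by parts gives

\[
J(u)-J(\bar u)=\tfrac12D^2-\int\xi\,d\mu .
\]

Let \(\kappa\le\theta\) be the time spent in \(\{\xi>0\}\) after \(t_2\). At least this much time is saved before \(t_2\), where \(\bar\xi\ge c(t_2-t)\). Hence \(c\kappa\le\theta^{5/2}D\).

On an interior excursion meeting \([t_1,1]\) we have \(\xi\le C\kappa^2(1+D)\). On an excursion containing \(t=1\) we have \(\xi\le\kappa D\) and \(d\mu=dt\). Therefore

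\[
\int\xi\,d\mu\le C\kappa^2(1+D)\le C\theta^{7/2}D^2 ,
\]

and \(\bar u\) is the global minimizer for small \(\theta\). The budget is binding, because a small positive bump on the final arc lowers the cost. The costate does not jump at the crossing \(t_2\), so the price in (10) below is zero.

**Example 3.2 (intersecting boundaries).** Add to Example 3.1 the constraint \(h_2=\dot\xi\), with any budget that \(\bar\xi\) respects. The minimizer is unchanged, and it has infinitely many excursions from \(\{h_2\le0\}\). All hypotheses hold except the disjointness of \(\Sigma_1\) and \(\Sigma_2\).

**Example 3.3 (smooth data).** Take \(\ddot\xi=u\), \(\xi(0)=\dot\xi(0)=0\), a free endpoint, and

\[
h=\xi+a(t),\qquad L=-\ell(t)\xi .
\]

Here \(\ell\not\equiv0\) is smooth, \(0\le\ell\le1\), and \(\operatorname{supp}\ell\subset[\frac14,\frac12]\). The smooth function \(a\) satisfies \(a(0)<0\), \(a\le0\) on \([0,\frac18]\), and \(a=0\) on \([\frac18,\frac58]\). On \([\frac58,1]\),

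\[
a(t)=\sum_{j\ge1}\varepsilon_j\big(r_j^2-(t-t_j)^2\big)\phi_j(t).
\]

The \(\phi_j\ge0\) are smooth cutoffs with disjoint supports in \((\frac34,\frac78)\), and \(\phi_j=1\) near \(t_j\). First choose \(\varepsilon_j>0\) so that the series converges in every \(C^N\), for all choices of \(r_j\in(0,1)\). Then choose \(r_j\) so small that \(\phi_j=1\) on \([t_j-r_j,t_j+r_j]\) and

\[
\theta:=2\sum r_j<\tfrac18,\qquad \sum r_j^{1/5}\varepsilon_j^{-2/5}\le\tfrac14 .
\]

For every \(\alpha\ge0\),

\[
\operatorname{meas}\{0<a\le\alpha\}\le2\sum\min\{r_j,(\alpha/\varepsilon_j)^{1/2}\}\le\tfrac12\alpha^{2/5}.
\]

Let \(u\) be admissible, and let \(\kappa\) be its violation time in \([\frac18,\frac58]\). At least this much time is saved in \(\{a>0\}\). Since \(|\xi|\le\|u\|_2\), we get \(\kappa\le\frac12\|u\|_2^{2/5}\). An excursion meeting \(\operatorname{supp}\ell\) lies in \([\frac18,\frac58]\), and on it \(\xi\le\kappa^{3/2}\|u\|_2\). Thus

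\[
J(u)\ge\tfrac12\|u\|_2^2-\kappa^{5/2}\|u\|_2\ge\tfrac14\|u\|_2^2 .
\]

So \(u=0\) is the unique minimizer, and it has infinitely many excursions. A small bump where \(\ell>0\) shows that the budget is binding. All hypotheses hold except analyticity.

## IV. ON THE SIGN CHANGES OF A MEASURE DRIVEN EQUATION

Fix \(k\ge1\), \(d=2k\) and \(0<\delta\le1\). Let \(\mu\ge0\) be a finite Borel measure on \((0,\delta)\). Let \(\psi\) be bounded, measurable, and continuous off \(\operatorname{supp}\mu\). Put

\[
M(t)=\mu((0,t]),\qquad v(t)=\int_0^t\psi\,ds-M(t),
\]

and let \(y\) solve \(y^{(d-1)}=v\) with \(y(0)=\dots=y^{(d-2)}(0)=0\). We assume:

- **(A1)** \(y\) is of class \(C^1\), and \(y=\dot y=0\) on \(\operatorname{supp}\mu\).
- **(A2)** For some \(\psi_0\) analytic near \(0\) and all \(t\in(0,\delta)\),
\[
|\psi(t)-\psi_0(t)|\le C\Big(|v(t)|+\int_0^t|v|\,ds\Big).
\]

No sign is imposed on \(y\). We shall reduce \(\delta\) several times, and the constants do not depend on these reductions.

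**Definition 4.1:** A point \(s\in[0,\delta)\) is a *root* if \(s=0\) or \(v(s-)\ge0\ge v(s)\). It is *flat* if \(s=0\) or \(s\) is a nonisolated zero of \(y\).

All jumps of \(v\) are downward. Hence the set of roots is closed, and \(v\) has a strict sign on any interval without roots. So there is a root strictly between any two zeros of \(y^{(d-2)}\). Rolle's theorem now gives:

**(R)** The interval spanned by \(d\) distinct zeros of \(y\) contains a root and a zero of each \(y^{(j)}\), \(j\le d-2\).

In particular, a flat point is a root and a zero of all these derivatives.

We may assume that \(\psi_0\) does not change sign on \((0,\delta)\). Let \(P(t)=\int_0^t\psi_0\,ds\). By (A2), \(|v-P+M|\le Ct\sup_{[0,t]}|v|\). For small \(\delta\), it follows that

\[
\sup_{[0,t]}|v|\le2\big(|P(t)|+M(t)\big),\qquad |v-P+M|\le\tfrac13(|P|+M). \tag{2}
\]

If \(\psi_0\le0\), then \(v\le0\) and \(y\) is nonincreasing.

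In the next two lemmas we treat the remaining case, where \(\psi_0(t)=c_0t^q(1+O(t))\) with \(c_0>0\) and an integer \(q\ge0\). At a root \(s>0\), (2) gives \(M(s-)\le2P(s)\). Hence \(|v|\le Cs^{q+1}\) on \((0,s)\), and

\[
|\psi-\psi_0|\le Cs^{q+1}\quad\text{on }(0,s),\quad\text{for every root } s. \tag{3}
\]

**Lemma 4.2:** If \(\delta\) is small and \(T\in(0,\delta)\) is flat, then \(y\equiv0\) on \([0,T]\).

**Proof:** Put \(\mathcal E=\int_0^T|y^{(k)}|^2dt\). We show that \(\mathcal E\le CT\mathcal E\).

*Step 1: windows.* Let \(I\) be a component of \(\{t\in(0,T):y(t)\ne0\}\). Let \(\rho_I\le T\) be the first root not smaller than \(\sup I\). Let \(\sigma_I\) be the last root \(\sigma\le\inf I\) such that \([\sigma,\inf I]\) contains a zero of each \(y^{(j)}\), \(j\le d-2\). These exist because \(0\) and \(T\) are flat. Put

\[
W_I=(\sigma_I,\rho_I),\qquad \lambda_I=\rho_I-\sigma_I .
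\]

By (R), \(y\) has fewer than \(d\) zeros in \([\sup I,\rho_I)\). It has fewer than \(2d\) zeros in \((\sigma_I,\inf I]\): otherwise the last \(d\) of them would supply zeros of the derivatives, and the first \(d\) a later root. So \(W_I\) contains fewer than \(3d\) zeros. Consequently, the number of windows containing a given point is bounded in terms of \(d\). Note also that \(\rho_I\) does not decrease as \(I\) moves to the right.

*Step 2: estimates on a window.* We drop the index \(I\). By (3), \(|\psi|\le C\rho^q\) on \(W\). For \(t\in W\),

\[
v(\rho-)-\int_t^\rho\psi\,ds\le v(t)\le v(\sigma)+\int_\sigma^t\psi\,ds .
\]

Since \(\sigma\) and \(\rho\) are roots, \(|v|\le C\lambda\rho^q\) on \(W\). Integrating from the zeros of the lower derivatives, we get

\[
|y^{(j)}|\le C\lambda^{d-j}\rho^q\quad\text{on }W,\qquad 0\le j\le d-1. \tag{4}
\]

Let \(K\) be the right half of a longest zero free open subinterval of \(W\). Its length is at least \(\lambda/(6d)\), and its points satisfy \(t\ge\rho/(6d)\). By (A1) and (3), \(y^{(d)}=\psi\ge c\rho^q\) on \(K\) when \(\delta\) is small. Multiply by a fixed nonnegative bump rescaled to \(K\), and integrate by parts \(k\) times. This gives

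\[
c\lambda\rho^q\le\lambda^{1/2-k}\|y^{(k)}\|_{L^2(W)} .
\]

Define \(e(t)=\lambda_I^d\rho_I^{2q}\) for \(t\in I\), and \(e(t)=0\) where \(y(t)=0\). Squaring the last estimate and using the bounded overlap of the windows, we obtain

\[
\int_0^Te\,dt\le\sum_I\lambda_I^{d+1}\rho_I^{2q}\le C\mathcal E. \tag{5}
\]

*Step 3: a dilation identity.* The function \(\gamma=1+t\dot\psi_0/\psi_0\) is analytic near \(0\), with \(\gamma(0)=q+1\). Set

\[
\varphi=t\dot y+\gamma y .
\]

Then \(\varphi=0\) on \(\operatorname{supp}\mu\), and \(\psi_0\varphi\) is the derivative of \(t\psi_0y\). Therefore

\[
\int_{(0,T)}\varphi\,dv=\int_0^T(\psi-\psi_0)\varphi\,dt. \tag{6}
\]

For \(k\ge2\), integrate the left side by parts \(k\) times. The boundary terms vanish because \(0\) and \(T\) are flat, and we get \((-1)^k\int_0^T\varphi^{(k)}y^{(k)}dt\). Here

\[
\varphi^{(k)}=ty^{(k+1)}+(k+\gamma)y^{(k)}+\sum_{j<k}\binom kj\gamma^{(k-j)}y^{(j)} .
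\]

We have \(\int_0^Tty^{(k+1)}y^{(k)}dt=-\mathcal E/2\), and \(\|y^{(j)}\|_{L^2(0,T)}\le T\mathcal E^{1/2}\) for \(j<k\). Hence

\[
\int_{(0,T)}\varphi\,dv=(-1)^k\big(k+q+\tfrac12+O(T)\big)\mathcal E. \tag{7}
\]

For \(k=1\), the function \(v=\dot y\) is continuous. Thus \(\int tv\,dv=-\mathcal E/2\) and \(\int\gamma y\,dv=-\int(\gamma v^2+\dot\gamma yv)\,dt\), so (7) holds again.

It remains to bound the right side of (6). Both \(v\) and \(\varphi\) vanish a.e. on \(\{y=0\}\). Let \(s\le t\), with \(s\in I'\) and \(t\in I\). By (4), and because \(\rho_{I'}\le\rho_I\) and \(d\ge2\),

\[
\begin{aligned}
|v(s)\varphi(t)|&\le CT\lambda_{I'}\rho_{I'}^q\,\lambda_I^{d-1}\rho_I^q\\
&\le CT\,e(s)^{1/d}e(t)^{1-1/d}\le CT\big(e(s)+e(t)\big).
\end{aligned}
\]

Use this with \(s=t\) for the first term in (A2), and integrate it over \(s<t\) for the second. By (5), the right side of (6) is at most \(CT\mathcal E\) in absolute value. Comparison with (7) gives \(\mathcal E=0\) for small \(\delta\). ∎

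**Lemma 4.3:** If \(\delta\) is small and all zeros of \(y\) in \((0,\delta)\) are isolated, then \(y\) changes sign at most \(d\) times in \((0,\delta)\).

**Proof:** Take a compact subinterval whose endpoints are not zeros. Suppose it contains \(Z\) sign changes and \(N\) points of \(\operatorname{supp}\mu\), which we call knots.

Off the knots, \(v\) is of class \(C^1\). At each of its zeros there, (3) gives \(\dot v=\psi>0\). So each of the \(N+1\) intervals cut out by the knots contains at most one root, and there are at most \(2N+1\) roots in all.

If \(k=1\), there are no knots, since a knot would be a jump of \(\dot y\). If \(k\ge2\), then \(y\in C^2\). By (A1) we may count each knot as a double zero, and as a triple zero if \(y\) changes sign there. Count the other sign changes once. In both cases we have counted \(2N+Z\) zeros.

By Rolle's theorem, \(y^{(d-2)}\) has at least \(2N+Z-d+2\) distinct zeros. Hence there are at least \(2N+Z-d+1\) roots, and \(Z\le d\). ∎

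The two lemmas, together with the monotone case \(\psi_0\le0\), prove the following.

**Theorem 4.4:** Under (A1) and (A2), there is an interval \((0,\delta')\) on which either \(y\equiv0\), or \(y\) has only isolated zeros and does not change sign.

## V. NECESSARY CONDITIONS AND THE NUMBER OF EXCURSIONS

Assume (H1)–(H3), and let \((\bar x,\bar u)\) be a local minimizer of \((S)\). Put \(y_i=h_i(\bar x)\), and let \(\chi_i\) be the indicator function of \(\{y_i>0\}\). Let \(E_i\) be the set of nonisolated points of \(\{y_i\le0\}\). It is compact and differs from \(\{y_i\le0\}\) by a countable set.

We freeze the sets \(E_i\) and vary the speed of time. This is the change of time of Dubovitskii and Milyutin (see [9]), which is used in [4] for finitely many crossings. Consider

\[
(S')\quad\begin{cases}
\text{Minimize } \int_0^1w\big(\tfrac12|u|^2+L(x)\big)\,ds\\
\text{over }(u,w)\in L^2\times L^\infty\text{ such that}\\
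x'=wF(x,u),\quad x(0)=x_0,\quad \int_0^1w\,ds=1,\\
h_i(x(s))\le0\ \text{ on }E_i,\qquad \int_0^1w\chi_i\,ds\le\theta_i .
\end{cases}
\]

In case (H3)(b) we also require \(x(1)=\bar x(1)\). When \(\chi_i\) is a.e. constant, the last constraint is redundant and we omit it.

If \((u,w)\) is admissible and close to \((\bar u,1)\), the substitution \(t=\int_0^sw\) produces an admissible control for \((S)\) with the same cost. This control tends to \(\bar u\) in \(L^2\) as \((u,w)\to(\bar u,1)\), as one sees by approximating \(\bar u\) by continuous functions. Hence \((\bar u,1)\) is a local minimizer of \((S')\).

We use the Fritz John rule [8, Section 3.1]. For a \(C^1\) problem in a Banach space, with finitely many scalar equalities and an inequality given by a closed convex cone with nonempty interior, it provides nontrivial multipliers satisfying the sign, complementarity and stationarity conditions. Here \(x\) is a \(C^1\) function of \((u,w)\), and the state constraints take values in \(C(E_i)\). We obtain multipliers, not all zero:

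- \(\lambda_0\ge0\) for the cost, and \(\alpha\in\mathbb R\) for the total time;
- \(\nu_i\ge0\) for the budgets, with \(\nu_i=0\) for those omitted;
- measures \(\mu_i\ge0\) supported in \(E_i\cap\{y_i=0\}\);
- \(-\pi\in\mathbb R^n\) for the endpoint, with \(\pi=0\) in case (a).

Define \(p\) by \(p(1)=\pi\) and

\[
dp=(\lambda_0\nabla L-F_x^Tp)\,dt+\sum_i\nabla h_i\,d\mu_i .
\]

After integration by parts, stationarity in \(u\) and in \(w\) reads, a.e.,

\[
\lambda_0\bar u=G^Tp,\qquad \langle p,F\rangle-\lambda_0\big(\tfrac12|\bar u|^2+L\big)=\alpha+\sum_i\nu_i\chi_i. \tag{8}
\]

**Lemma 5.1:** We have \(\lambda_0>0\).

**Proof:** Suppose \(\lambda_0=0\), so that \(G^Tp=0\) a.e. Suppose also that \(\sum\mu_i\ne0\), and let \(t_1>0\) be the last point of its support. Then \(p=0\) on \([t_1,1]\). In case (a) this holds because \(\pi=0\). In case (b) it holds because \(t_1<1\) and there are no singular arcs.

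On a short interval \([t_0,t_1]\), only one \(\mu_i\) is present and \(b_i(\bar x)\ne0\). Let

\[
\dot\zeta=F_x\zeta+G\omega,\qquad \zeta(t_0)=0,\qquad g=\langle\nabla h_i(\bar x),\zeta\rangle .
\]

By (H2), the derivatives of \(g\) of order less than \(k_i\) vanish at \(t_0\), and \(g^{(k_i)}=\langle a,\zeta\rangle+\langle b_i,\omega\rangle\) for some \(a\in L^2\). The feedback \(\omega=(1-\langle a,\zeta\rangle)b_i/|b_i|^2\) gives \(g=(t-t_0)^{k_i}/k_i!\). Then

\[
0=\langle p(t_1),\zeta(t_1)\rangle=\int_{(t_0,t_1]}g\,d\mu_i>0,
\]

a contradiction.

So all \(\mu_i\) vanish, and (H3) gives \(p\equiv0\) and \(\pi=0\). By (8), \(\alpha+\sum\nu_i\chi_i=0\) a.e. If \(\nu_i>0\), then \(\chi_i\) is not a.e. constant. By connectedness, some time has no neighborhood on which \(\chi_i\) is a.e. constant. At that time \(\bar x\in\Sigma_i\), so the other \(\chi_j\) are constant nearby, which is impossible. Thus all multipliers vanish, again a contradiction. ∎

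Normalize \(\lambda_0=1\) and put

\[
H(x,p)=\langle p,f(x)\rangle+\tfrac12|G(x)^Tp|^2-L(x).
\]

Let \(X=(H_p,-H_x)\) and \(Y_i=(0,\nabla h_i)\). We have proved:

**Theorem 5.2:** Under (H1)–(H3), a local minimizer satisfies \(\bar u=G(\bar x)^Tp\) a.e., where \(z=(\bar x,p)\) has bounded variation and

\[
dz=X(z)\,dt+\sum_iY_i(z)\,d\mu_i, \tag{9}
\]

\[
H(z(t))=\alpha+\sum_i\nu_i\chi_i(t)\quad\text{a.e.} \tag{10}
\]

Here \(\nu_i\ge0\), and \(\mu_i\ge0\) is a finite measure supported in \(E_i\cap\{y_i=0\}\).

Now \(\dot y_i=\langle\nabla h_i,H_p\rangle\), and \(H\) is quadratic in \(p\). So at any interior zero \(t\) of \(y_i\) we have \(\dot y_i(t+)\ge\dot y_i(t-)\) and

\[
H(z(t+))-H(z(t-))=\mu_i(\{t\})\,\frac{\dot y_i(t-)+\dot y_i(t+)}2 . \tag{11}
\]

**Lemma 5.3:** On an open interval where \(H(z)\) is constant, \(y_i\) is of class \(C^1\), and \(\dot y_i=0\) on \(\operatorname{supp}\mu_i\).

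**Proof:** At an atom \(t\) of \(\mu_i\), (11) gives \(\dot y_i(t+)=-\dot y_i(t-)\ge0\). If this number were positive, \(t\) would be isolated in \(\{y_i\le0\}\), contradicting \(t\in E_i\). So both derivatives vanish. Their difference is \(\mu_i(\{t\})|G^T\nabla h_i|^2\), so \(G^T\nabla h_i=0\) there and \(G^Tp\) does not jump. This holds for every index, and hence \(\bar x\) is \(C^1\) on the interval.

A point of \(\operatorname{supp}\mu_i\) that is not an atom is a nonisolated zero of \(y_i\). So \(\dot y_i\) vanishes there too. ∎

We can now state the main result. A *crossing time* for \(h_i\) is a time \(t\in(0,1)\) with \(\chi_i(t-)\ne\chi_i(t+)\).

**Theorem 5.4:** Assume (H1)–(H3), and let \((\bar x,\bar u)\) be a local minimizer of \((S)\). For each \(i\), there is a finite partition of \([0,1]\) such that, on each of its open intervals, one of the following holds:

1. \(y_i>0\);
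2. \(y_i\equiv0\);
3. \(y_i\le0\), with only isolated zeros.

In particular, \(\bar x\) makes finitely many excursions from each region. If moreover \(\nu_i>0\) and \(k_i\ge2\), then at every crossing time \(\dot y_i(t)\ne0\) and \(\mu_i(\{t\})=\nu_i/|\dot y_i(t)|\).

**Proof:** We drop the index \(i\) and put \(d=2k\). By compactness, it suffices to show that one of the alternatives holds on a one sided neighborhood of each time, on each side. Reversing time and changing the signs of \(p\) and \(f\) preserves (H2), (9) and (10). So we consider only right neighborhoods, and we move the time in question to \(0\).

There is nothing to prove unless zeros of \(y\) accumulate at \(0\) from the right. Assume that they do. On a short interval \((0,\delta)\), the trajectory meets no other boundary. By (10), \(H(z)\) takes at most two values there, and it has a limit at \(0+\). So it is constant for small \(\delta\), and Lemma 5.3 applies.

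*Step 1: coordinates.* We construct the normal form associated with the output \(h\) (compare [12, Chapter 4]). Let \(\{a,a'\}=\langle a_x,a'_p\rangle-\langle a_p,a'_x\rangle\), so that \(Xa=\{a,H\}\) and \(Ya=\{h,a\}\). Put \(\xi_j=X^jh\). By (H2),

\[
\xi_j=h^{[j]}\quad(j<k),\qquad \xi_k=h^{[k]}+\langle b,G^Tp\rangle .
\]

The Jacobi identity gives

\[
X\{\xi_j,\xi_m\}=\{\xi_{j+1},\xi_m\}+\{\xi_j,\xi_{m+1}\}.
\]

Suppose all brackets with index sum \(s\) vanish. Then those with sum \(s+1\) agree up to alternating signs. If \(s+1\le d-2\), one of them has both indices below \(k\). It vanishes, because it involves two functions of \(x\) alone. By induction,

\[
\{\xi_j,\xi_m\}=0\quad(j+m\le d-2),\qquad \{\xi_j,\xi_{d-1-j}\}=(-1)^{k-1-j}|b|^2 ,
\]

where we used \(\{\xi_{k-1},\xi_k\}=|b|^2\).

The matrix of brackets of \(\xi=(\xi_0,\dots,\xi_{d-1})\) is therefore invertible at \(z(0+)\), and the differentials \(d\xi_j\) are independent there. Moreover, \(\xi_0,\dots,\xi_{d-2}\) are first integrals of \(Y\), while \(Y\xi_{d-1}\ne0\). By the flow box theorem, we can complete \(\xi\) to an analytic chart \((\xi,\eta)\) near \(z(0+)\) with \(Y\eta=0\).

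*Step 2: reduction to Section IV.* The jumps of \(z\) follow the straight integral curves of \(Y\). The chain rule for functions of bounded variation [2, Theorem 3.96] thus turns (9) into

\[
\begin{aligned}
\dot\xi_j&=\xi_{j+1}\quad(j\le d-2),\qquad \dot\eta=V(\xi,\eta),\\
d\xi_{d-1}&=\Psi(\xi,\eta)\,dt+(-1)^{k-1}|b|^2d\mu,
\end{aligned}
\]

with \(V\) and \(\Psi\) analytic. We have \(\xi(0+)=0\). Otherwise \(y\) would be asymptotic to a nonzero multiple of a power of \(t\), and its zeros could not accumulate.

Let \(\eta_0\) be the analytic solution of \(\dot\eta_0=V(0,\eta_0)\) with \(\eta_0(0)=\eta(0+)\). Integration and Gronwall's inequality give

\[
|\eta(t)-\eta_0(t)|+\sum_{j\le d-2}|\xi_j(t)|\le C\int_0^t|\xi_{d-1}|\,ds .
\]

Hence \((-1)^ky\) satisfies (A2), with the measure \(|b|^2\mu\) and with

\[
\psi=(-1)^k\Psi(\xi,\eta),\qquad \psi_0=(-1)^k\Psi(0,\eta_0).
\]

It satisfies (A1) by Lemma 5.3.

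*Step 3: conclusion.* By Theorem 4.4, on a smaller interval either alternative 2 holds, or alternative 3 holds, or \(y\ge0\) with isolated zeros. In the last case these zeros are not in \(E\), so \(\mu=0\) on the interval. Then \(z\) is the integral curve of \(X\) through \(z(0+)\), and \(y\) is analytic up to \(0\). Its zeros accumulate at \(0\), so \(y\equiv0\), a contradiction. This proves the existence of the partition.

Finally, \(\dot y=h^{[1]}(\bar x)\) is continuous when \(k\ge2\). The last assertion therefore follows from (10) and (11). ∎

The same argument applies when the time of crisis is part of the cost.

**Corollary 5.5:** Assume (H1)–(H3), and add \(\sum_i\kappa_i\operatorname{meas}\{t:h_i(x(t))>0\}\) to the cost of \((S)\), with \(\kappa_i>0\). Every local minimizer has finitely many excursions, and it crosses every boundary of order \(k_i\ge2\) transversally.

**Proof:** Add \(\sum\kappa_i\int w\chi_i\,ds\) to the cost of \((S')\). The new cost bounds that of the rescaled process from above, with equality at \((\bar u,1)\). So \((\bar u,1)\) is still a local minimizer. Lemma 5.1 is unaffected, and (10) holds with \(\nu_i+\kappa_i>0\) in place of \(\nu_i\). The proof of Theorem 5.4 applies. ∎

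This automatic transversality has an analogue in the planar biharmonic Alt–Caffarelli problem, where the gradient of a minimizer does not vanish on the free boundary [14].

## VI. FUTURE WORK

Theorem 5.4 gives finiteness for each minimizer. It does not give a bound that is uniform in the budget, and we do not know whether global minimizers admit one.

Example 3.2 rules out a general extension to intersecting boundaries, but it uses a constraint of order three. Overlapping zones of order one or two, which are natural for vehicles, remain to be studied. The same is true of bounded controls and of points where the order of a constraint changes. In both situations the normal form of Section V is no longer available.
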